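\documentclass[preprint,11pt,fleqn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\tT}{\intercal}

\begin{document}

\begin{frontmatter}

\title{The spectrum of a sine transform preconditioner, and a preconditioner of linear cost, for Riesz space fractional diffusion equations in irregular domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear systems produced by the shifted Gr\"unwald discretization of volume-penalized Riesz space fractional diffusion equations with orders in $(1,2)$. Huang and Sun proved the spectral bound $(1/2,3/2)$ for a preconditioner that the sine transform cannot invert, and left open the spectrum for the preconditioner used in their computations. For the latter, we prove that all eigenvalues have real part in $(1/4,5/2)$, for every domain, mesh and penalty parameter. We also determine the largest imaginary part up to an additive $\mO(\log N)$, where $N$ is the number of grid points in the enclosing box. For a planar convex domain other than a rectangle, with mesh sizes and time step of order $h$ and penalty parameter $\mO(h^\alpha)$, the spectral radius has exact order $h^{-(\alpha-1)^2/(2\alpha)}$, where $\alpha$ is the larger fractional order. Thus no bound is uniform in both the mesh and the penalty. We then construct a deterministic multilevel preconditioner for which such a bound does hold. In any fixed dimension, for any domain and any nonnegative diagonal term, it is built and applied in $\mO(N)$ arithmetic operations and places the spectrum in $(1/2,1]$.
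\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:int}

Let $\Omega\subset\IR^d$ be a bounded open set. We are concerned with the Riesz space fractional diffusion equation (RSFDE)
\begin{align}
&\frac{\partial u}{\partial t}=\sum_{i=1}^d\kappa_i\frac{\partial^{\alpha_i}u}{\partial|x_i|^{\alpha_i}}+f(u,x,t), &&(x,t)\in\Omega\times(0,T],\label{model}\\
&u(x,0)=u_0(x), &&x\in\Omega,\\
&u(x,t)=0, &&(x,t)\in(\IR^d\setminus\Omega)\times(0,T],\label{exterior}
\end{align}
where $\kappa_i>0$, $1<\alpha_i<2$, and the Riesz derivative in $x_i$ is the Fourier multiplier $-|\xi_i|^{\alpha_i}$.

On a box, finite differences turn \eqref{model} into a multilevel Toeplitz system. Huang, Lin, Ng and Sun \cite{HLNS} showed that the $\tau$ preconditioner \cite{BB}, which the sine transform diagonalizes, places its spectrum in $(1/2,3/2)$. This analysis has since been carried over to variable coefficients, high-order schemes and nonsymmetric problems on boxes; see \cite{LN,HQHL,LH}.

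The tensor structure is lost on other domains. For convex domains, Chen et al.\ \cite{CLTA} used an alternating direction method, while Jia and Wang \cite{JW} restored the structure by volume penalization \cite{ABF}. In that approach $\Omega$ is embedded in a box, and the term $u/\eta$ is added outside $\Omega$. The coefficient matrix becomes $M=I-A+D$, where $A$ is multilevel Toeplitz and $D$ is diagonal with entries $0$ and $\Delta t/\eta$. Preconditioners that use one fast inverse inside $\Omega$ and another outside were introduced in \cite{DSW,CDL}.

The closest work to ours is that of Huang and Sun \cite{HS}. Replacing $A$ by its $\tau$ approximation, they obtained a matrix $P$ for which the spectrum of $P^{-1}M$ lies in $(1/2,3/2)$ \cite[Lemma 4.5]{HS}. The sine transform does not diagonalize $P$, so their computations use a different preconditioner $\hat P$, assembled from two inverse $\tau$ matrices. They asked for lower and upper bounds on the spectrum of $\hat P^{-1}M$ \cite[Remark 4.1]{HS}. We know of no later answer.

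Other solvers cover neighbouring problems. Uniform multilevel methods are available for finite element discretizations of the isotropic fractional Laplacian on meshes that resolve the domain \cite{BNWX,FHMP}. Hu and Zhang \cite{HZ} analysed a two-grid method for the Riesz matrix plus a nonnegative diagonal, with a constant that grows with the largest entry of that diagonal. Aggregation methods with guaranteed convergence exist for sparse diagonally dominant M-matrices \cite{NN}. The randomized Laplacian solver of \cite{JS} has a cost that is linear in the number of nonzero entries, up to powers of $\log\log N$. Our matrix, however, has order $N^{3/2}$ nonzero entries on a square grid of $N$ points.

In this paper, we first answer the question of Huang and Sun. For every $\Omega$ and every choice of parameters, the eigenvalues of $\hat P^{-1}M$ satisfy
\[
\tfrac14<\operatorname{Re}\lambda<\tfrac52,\qquad
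\sigma-3\log_2N-9\le\max|\operatorname{Im}\lambda|<\sigma+\tfrac32,
\]
where $\sigma$ is the norm of an explicit commutator (Theorem \ref{thm:spec}). For $\eta\le\Delta t$, the proof also gives a convergence rate for unrestarted GMRES. Next, let $\Omega$ be convex, let the mesh sizes be comparable to $h$, and put $\alpha=\max_i\alpha_i$. Under a geometric condition that excludes only rectangles in the plane, Theorem \ref{thm:sigma} gives
\[
1+\sigma^2\asymp1+\Big(\frac{\Delta t}{\max\{\eta,h^\alpha\}}\Big)^{1-1/\alpha},\qquad h,\Delta t\le1 .
\]
The spectrum is therefore bounded for fixed $\eta$, but not uniformly in $\eta$ and $h$.

We then remove this defect. In any fixed dimension, and for any domain and any nonnegative diagonal $D$, Theorem \ref{thm:linear} gives a symmetric positive definite preconditioner with spectrum in $(1/2,1]$. It is built and applied in $\mO(N)$ arithmetic operations. Thus the bound that \cite{HS} proved for the ideal matrix $P$ is attained at linear cost. Our results are theoretical, and the constant in this operation count is large.

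The paper proceeds as follows. Section \ref{sec:fd} describes the discrete problem. Section \ref{sec:tau} analyses $\hat P$. Section \ref{sec:impl} constructs and analyses the multilevel preconditioner, and Section \ref{sec:con} contains concluding remarks.

\section{Finite difference discretization}\label{sec:fd}

Let $\mathcal B\supset\Omega$ be an open box, carrying a uniform grid with $n_i$ interior points and mesh size $h_i$ in direction $i$. We index the interior points by $Q=\prod_i\{0,\dots,n_i-1\}$ and put $N=\prod_in_i$. Vectors are regarded as functions on $\IZ^d$, extended by zero. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_Z^2=u^*Zu$. Inequalities between symmetric matrices refer to their quadratic forms.

The Gr\"unwald coefficients $g_k^{(\alpha)}=(-1)^k\binom{\alpha}{k}$ satisfy $g_0^{(\alpha)}=1$, $g_1^{(\alpha)}=-\alpha$, $g_2^{(\alpha)}>g_3^{(\alpha)}>\dots>0$ and $\sum_kg_k^{(\alpha)}=0$; see \cite{MT}. Define
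\begin{equation}\label{weights}
c_i=\frac{\kappa_i\Delta t}{2|\cos(\alpha_i\pi/2)|h_i^{\alpha_i}},\qquad
w_1^{(i)}=c_i\big(1+g_2^{(\alpha_i)}\big),\qquad
w_k^{(i)}=c_ig_{k+1}^{(\alpha_i)}\quad(k\ge2).
\end{equation}
These weights decrease in $k$, and their sum $s_i=\sum_{k\ge1}w_k^{(i)}$ equals $c_i\alpha_i$. For finitely supported $u$, set
\[
\Delta_k^{(i)}(u)=\sum_{x\in\IZ^d}|u(x+ke_i)-u(x)|^2,\qquad
F_r^{(i)}=\sum_{k=1}^r\Delta_k^{(i)},\qquad
\mE_i=\sum_{k\ge1}w_k^{(i)}\Delta_k^{(i)}.
\]
We omit $i$ when only one direction is involved. The shifted Gr\"unwald formula gives the symmetric multilevel Toeplitz matrix $A$ with $-u^\tT Au=\sum_i\mE_i(u)$. On a grid line, $\mE$ is represented by the Toeplitz matrix $T_n$ with first column $[2s,-w_1,\dots,-w_{n-1}]^\tT$.

Let $\Pi$ be the diagonal projection onto the grid points in $\Omega$, and let $\Phi=I-\Pi$. With backward Euler time stepping and an explicit source term, the penalized scheme of \cite{HS} reads
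\begin{equation}\label{system}
Mu^k=u^{k-1}+\Delta t\,f^{k-1},\qquad M=I-A+D,\qquad D=\rho\Phi,\qquad\rho=\Delta t/\eta .
\end{equation}
The following elementary estimates will be needed in Section \ref{sec:impl}.

\begin{lemma}\label{lem:elem}
Let $w_1\ge w_2\ge\dots\ge0$ have finite sum $s$. Then
\begin{equation}\label{layer}
\mE=\sum_{r\ge1}(w_r-w_{r+1})F_r,\qquad \tfrac14s\,\Delta_1(u)\le\mE(u)\le4s\|u\|^2 .
\end{equation}
Moreover, $r\Delta_k\le8F_r$ whenever $r<k\le3r/2$.
\end{lemma}
\begin{proof}
The identity follows by exchanging the sums, and the upper bound follows from $\Delta_k(u)\le4\|u\|^2$. The triangle inequality gives
\begin{equation}\label{triangle}
\Delta_{|j\pm l|}\le2\Delta_j+2\Delta_l .
\end{equation}
Summing $\Delta_1\le2\Delta_k+2\Delta_{k-1}$ over $1\le k\le r$ yields $r\Delta_1\le4F_r$. This implies the lower bound, because $s=\sum_rr(w_r-w_{r+1})$. For the last assertion, sum $\Delta_k\le2\Delta_j+2\Delta_{k-j}$ over $k-r\le j\le r$. There are at least $r/2$ such $j$, and the right sides add up to at most $4F_r$.
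\end{proof}

\section{Spectral and convergence analysis}\label{sec:tau}

Throughout this section, $\Pi\ne0$ and $\Phi\ne0$. Nothing else is assumed about $\Omega$ until Section \ref{sec:convex}.

\subsection{$\tau$ preconditioner}

For $T_n=[t_{|j-l|}]_{j,l=1}^n$, put $t_k=0$ for $k\ge n$ and define
\[
H_n=[t_{j+l}+t_{2n+2-j-l}]_{j,l=1}^n,\qquad\tau(T_n)=T_n-H_n .
\]

\begin{lemma}\label{lem:HLNS}
{\rm(See \cite[Lemmas 3.2 and 4.1--4.3]{HLNS})} Let $T_n$ be formed from the weights \eqref{weights}. Then all entries of $H_n$ are nonpositive, $\tau(T_n)$ is positive definite with nonpositive off-diagonal entries, and the eigenvalues of $\tau(T_n)^{-1}H_n$ lie in $(-1/2,1/2)$.
\end{lemma}

Let $K_i$ apply $\tau(T_{n_i})$ along every grid line in direction $i$. Put $K=I+\sum_iK_i$ and $E=I-A-K$. By Lemma \ref{lem:HLNS}, the entries of $E$ and the off-diagonal entries of $K$ are nonpositive, and
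\begin{equation}\label{Ebound}
|v^\tT Eu|\le\tfrac12\|v\|_K\|u\|_K,\qquad\tfrac23\mE_i(u)\le\|u\|_{K_i}^2\le2\mE_i(u).
\end{equation}
The two preconditioners of \cite{HS} are given by
\[
P=K+\rho\Phi=M-E,\qquad\hat P^{-1}=\Pi K^{-1}+\Phi(K+\rho I)^{-1}.
\]
To compare them, we introduce
\[
R=K(K+\rho I),\qquad S=\rho R^{-1}(\Phi K-K\Phi),\qquad U=P^{-1}R,\qquad L=US .
\]
Since $RS$ is skew-symmetric, $S$ is skew-adjoint in the inner product of $R$. Its norm in that inner product is
\begin{equation}\label{sigma}
\sigma=\rho\,\big\|R^{-1/2}(\Phi K-K\Phi)R^{-1/2}\big\| .
\end{equation}

\begin{lemma}\label{lem:similar}
We have $R^{-1}P\hat P^{-1}R=I+S$ and
\[
R^{-1}M\hat P^{-1}R=I+W,\qquad W=S+R^{-1}E(U+L).
\]
In particular, the eigenvalues of $\hat P^{-1}P$ lie on the line $\operatorname{Re}\lambda=1$, and their largest imaginary part is $\sigma$.
\end{lemma}
\begin{proof}
First, $\hat P^{-1}R=\Pi(K+\rho I)+\Phi K=K+\rho\Pi$. Since $\Phi\Pi=0$,
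\[
P\hat P^{-1}R=K^2+\rho K\Pi+\rho\Phi K=R+\rho(\Phi K-K\Phi)=R(I+S).
\]
Hence $\hat P^{-1}R=U+L$, and the second identity follows from $M=P+E$.
\end{proof}

\subsection{Spectral analysis}

It remains to control the Hankel correction $E$ uniformly in $\rho$. Write
\[
\|z\|_-=\rho^{-1/2}\|z\|_{K^{-1}},\qquad\|u\|_+=\|u\|_R+\|EUu\|_- .
\]
The third estimate below is the main step. It uses the signs of the entries of $E$ and $K$.

\begin{lemma}\label{lem:three}
For all $u,z\in\mathbb C^N$,
\[
\|R^{-1}z\|_R\le\|z\|_-,\qquad\|EP^{-1}z\|_-\le\tfrac12\|z\|_-,\qquad\|ELu\|_-\le\tfrac12\|u\|_R .
\]
\end{lemma}
\begin{proof}
All matrices are real, so it suffices to consider real vectors. The first estimate follows from $R\ge\rho K$. For the second, \eqref{Ebound} and $P\ge K$ give
\[
\|EP^{-1}z\|_{K^{-1}}\le\tfrac12\|P^{-1}z\|_K\le\tfrac12\|z\|_{P^{-1}}\le\tfrac12\|z\|_{K^{-1}}.
\]

For the third, split $u=y+y'$ with $y=P^{-1}\Phi Pu$ and $y'=P^{-1}\Pi Pu$. Since $\Phi K-K\Phi=\Phi P-P\Phi$, we have
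\[
Lu=\rho\zeta,\qquad\zeta=y-\Phi u=\Pi y-\Phi y' .
\]
The relations $\Pi Py=0$ and $\Phi Py'=0$ say that $\Pi Ky=0$ and $\Phi Ky'=-\rho\Phi y'$. Consequently
\[
-2y^\tT Ky'=\frac2\rho(\Phi Ky)^\tT(\Phi Ky')\le\frac1{2\rho}\|\Phi Ku\|^2,
\]
and therefore
\begin{equation}\label{split}
\|y\|_K^2+\|y'\|_K^2\le\|u\|_K^2+\frac1{2\rho}\|Ku\|^2\le\frac1\rho\|u\|_R^2 .
\end{equation}
Define $\xi_j=\big(y_j^2+(y_j')^2\big)^{1/2}$. Then $|\zeta_j|\le\xi_j$ and $\xi_j\xi_l\ge y_jy_l+y_j'y_l'$, with equality in the latter for $j=l$. As $K$ has nonpositive off-diagonal entries, $\|\xi\|_K^2\le\|y\|_K^2+\|y'\|_K^2$. For the same reason, taking entrywise absolute values does not increase the $K$-norm. Since $-E$ has nonnegative entries, \eqref{Ebound} and \eqref{split} give, for every $v$,
\[
|v^\tT E\zeta|\le|v|^\tT(-E)\xi\le\tfrac12\|v\|_K\|\xi\|_K\le\tfrac12\rho^{-1/2}\|v\|_K\|u\|_R .
\]
Thus $\|ELu\|_-=\rho^{1/2}\|E\zeta\|_{K^{-1}}\le\frac12\|u\|_R$.
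\end{proof}

These estimates bound the resolvent outside the open rectangle
\[
\mR=\big\{\lambda\in\mathbb C:\ \tfrac14<\operatorname{Re}\lambda<\tfrac52,\ |\operatorname{Im}\lambda|<\sigma+\tfrac32\big\}.
\]

\begin{lemma}\label{lem:resolvent}
If $\lambda\notin\mR$ and $g=\lambda u-(I+W)u$, then $\|u\|_+\le300\|g\|_+$.
\end{lemma}
\begin{proof}
Put $\mu=\lambda-1$, and let $\delta$ be the distance from $\mu$ to the segment $[-\mathrm i\sigma,\mathrm i\sigma]$. Then $|\mu|\ge\delta\ge3/4$. Set $\theta=|\lambda|/(2|\mu|-1)$. If $\operatorname{Re}\lambda\le1/4$, then
\[
|\lambda|^2=|\mu|^2+1+2\operatorname{Re}\mu\le|\mu|^2-\tfrac12\le\tfrac12(2|\mu|-1)^2,
\]
so $\theta\le1/\sqrt2$. In all other cases $|\mu|\ge\delta\ge3/2$, and $\theta\le(|\mu|+1)/(2|\mu|-1)\le5/4$. Hence always
\begin{equation}\label{gap}
\theta\le\tfrac54,\qquad\delta-\theta\ge\tfrac1{25}.
\end{equation}

With $z=E(U+L)u$, the equation for $u$ is
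\begin{equation}\label{ueq}
\mu u=Su+R^{-1}z+g .
\end{equation}
Multiply it by $EU$ and add $\mu ELu$ to both sides. This gives
\[
\mu z=\lambda ELu+EP^{-1}z+EUg .
\]
By Lemma \ref{lem:three}, $(|\mu|-\frac12)\|z\|_-\le\frac12|\lambda|\,\|u\|_R+\|EUg\|_-$, whence
\[
\|z\|_-\le\theta\|u\|_R+4\|EUg\|_- .
\]
Because $S$ is skew-adjoint with norm $\sigma$, equation \eqref{ueq} implies
\[
\delta\|u\|_R\le\|z\|_-+\|g\|_R\le\theta\|u\|_R+4\|g\|_+ .
\]
By \eqref{gap}, $\|u\|_R\le100\|g\|_+$. Finally, $\|EUu\|_-\le\|z\|_-+\frac12\|u\|_R\le179\|g\|_+$.
\end{proof}

To show that the height of $\mR$ is nearly attained, we use a triangular truncation estimate of the kind employed by Kahan \cite{Kahan}. We include its short proof, and write $r(Z)$ for the spectral radius.

\begin{lemma}\label{lem:Kahan}
Every operator $Z$ on an $n$-dimensional complex Hilbert space satisfies $\|Z\|\le r(Z)+\lceil\log_2n\rceil\,\|Z+Z^*\|$.
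\end{lemma}
\begin{proof}
In a Schur basis, $Z$ is a diagonal matrix of norm $r(Z)$ plus the strictly upper triangular part of $Z+Z^*$. Repeated bisection of the index set writes this part as a sum of $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $Z+Z^*$ with mutually disjoint rows and mutually disjoint columns, so each has norm at most $\|Z+Z^*\|$.
\end{proof}

\begin{theorem}\label{thm:spec}
For every dimension, domain, mesh, time step and $\eta>0$, the eigenvalues of $\hat P^{-1}M$ satisfy $1/4<\operatorname{Re}\lambda<5/2$. With $\sigma$ as in \eqref{sigma},
\[
\sigma-3\log_2N-9\le\max_\lambda|\operatorname{Im}\lambda|<\sigma+\tfrac32 .
\]
\end{theorem}
\begin{proof}
The matrix $\hat P^{-1}M$ is similar to $I+W$. Lemma \ref{lem:resolvent} with $g=0$ shows that its spectrum lies in $\mR$.

For the lower bound, give $\mathbb C^N\times\mathbb C^N$ the Hilbert norm $(\|u\|_R^2+\|z\|_-^2)^{1/2}$, and define
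\[
\mathcal G(u,z)=Su+R^{-1}(z+ELu),\qquad\mathcal Ju=(u,EUu).
\]
Then $\mathcal G\mathcal J=W$, so $Z=\mathcal J\mathcal G$ satisfies $r(Z)=r(W)$. Moreover,
\[
Z(u,z)-(Su,0)=\big(R^{-1}(z+ELu),\ ELu+EP^{-1}(z+ELu)\big).
\]
By Lemma \ref{lem:three}, the two components have norms at most $\frac12\|u\|_R+\|z\|_-$ and $\frac34\|u\|_R+\frac12\|z\|_-$. The operator on the right therefore has norm at most $(33/16)^{1/2}<3/2$. As $(u,z)\mapsto(Su,0)$ is skew-adjoint with norm $\sigma$, we obtain $\|Z\|\ge\sigma-\frac32$ and $\|Z+Z^*\|\le3$. Lemma \ref{lem:Kahan} now gives
\[
r(W)\ge\sigma-\tfrac32-3\lceil\log_2(2N)\rceil\ge\sigma-3\log_2N-\tfrac{15}2 .
\]
The eigenvalues of $W$ have real parts of modulus less than $3/2$, and the claim follows.
\end{proof}

Eigenvalues alone do not control GMRES for a nonnormal matrix, but the resolvent bound does.

\begin{corollary}\label{cor:gmres}
Let $\eta\le\Delta t$. In exact arithmetic, the residuals of unrestarted GMRES for $\hat P^{-1}Mu=\hat P^{-1}b$ satisfy
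\[
\|r^{(k)}\|\le C\|M\|^6\exp\Big(-\frac k{24\sigma+47}\Big)\|r^{(0)}\|
\]
with an absolute constant $C$. Hence $\mO\big((1+\sigma)\log(2\|M\|/\varepsilon)\big)$ steps reduce the residual by a factor $\varepsilon\in(0,1)$.
\end{corollary}
\begin{proof}
We have $M\ge I$, $R\ge\rho I\ge I$, $\|K\|\le2\|M\|$ and $\rho\le\|M\|$. Thus $\|R\|\le6\|M\|^2$ and $\sigma\le4\|M\|$. Lemma \ref{lem:three} gives $\|EUu\|_-\le\frac12\|Ru\|$, so $\|u\|\le\|u\|_+\le2\|R\|\,\|u\|$. Since $\hat P^{-1}M=M^{-1}R(I+W)R^{-1}M$, Cauchy's formula on $\partial\mR$ and Lemma \ref{lem:resolvent} yield
\[
\|p(\hat P^{-1}M)\|\le C\|M\|^6\max_{\partial\mR}|p|
\]
for every polynomial $p$.

We choose $p$ by the classical construction for an ellipse; see \cite{Saad}. The ellipse with centre $11/8$, real semi-axis $a=5/4$ and imaginary semi-axis $a'=3\sigma+9/2$ encloses $\mR$. It is the image of the circle $|\omega|=(a+a')/\gamma$ under
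\[
\lambda=\tfrac{11}8+\tfrac\gamma2(\omega-\omega^{-1}),\qquad\gamma=\big((a')^2-a^2\big)^{1/2}.
\]
The point $\lambda=0$ corresponds to a real $\omega$ with $|\omega|\ge(a'+11/8)/\gamma$. For even $k$, the function $\omega^k+\omega^{-k}$ is a polynomial of degree $k$ in $\lambda$. Normalized by $p(0)=1$, it is bounded on and inside the ellipse by
\[
2\Big(\frac{a'+5/4}{a'+11/8}\Big)^k=2\Big(1-\frac1{24\sigma+47}\Big)^k .
\]
Odd $k$ are covered by the monotonicity of the residual norms.
\end{proof}

\subsection{Convex domains}\label{sec:convex}

We now determine the size of $\sigma$. Let $\varphi(t)=\rho t/(t+\rho)$ and $K_\rho=\varphi(K)$. Diagonalizing $K$ shows that
\begin{equation}\label{parallel}
\|u\|_{K_\rho}^2=\min_v\big(\|v\|_K^2+\rho\|u-v\|^2\big).
\end{equation}
The same formula holds for $\varphi(K_i)$, with $K_i$ in place of $K$.

\begin{lemma}\label{lem:projection}
It holds that $1+\sigma^2=\max_{u\ne0}\|\Pi u\|_{K_\rho}^2/\|u\|_{K_\rho}^2$.
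\end{lemma}
\begin{proof}
The maximum equals $\|\tilde\Pi\|^2$, where
\[
\tilde\Pi=K_\rho^{1/2}\Pi K_\rho^{-1/2}=R^{-1/2}K\Pi(K+\rho I)R^{-1/2}.
\]
Since $K\Pi-\Pi K=\Phi K-K\Phi$, we have $\|\tilde\Pi-\tilde\Pi^\tT\|=\sigma$. In a suitable orthonormal basis, the nonzero projection $\tilde\Pi$ has the form $\left[\begin{smallmatrix}I&Y\\0&0\end{smallmatrix}\right]$. Hence $\|\tilde\Pi\|^2=1+\|Y\|^2$ and $\|\tilde\Pi-\tilde\Pi^\tT\|=\|Y\|$.
\end{proof}

Order the coordinates so that $\alpha=\alpha_1=\max_i\alpha_i$, and put
\[
h=\max_ih_i,\qquad\Theta=\Big(\frac{\Delta t}{\max\{\eta,h^\alpha\}}\Big)^{1-1/\alpha}.
\]
For the rest of this section, $h,\Delta t\le1$ and the ratios $h/h_i$ are bounded. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on this bound and on $d,\alpha_i,\kappa_i,\Omega,\mathcal B$, but not on $h$, $\Delta t$ or $\eta$. The lower estimate needs the following condition.
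\begin{itemize}
\item[(G)] Some line parallel to the $x_1$-axis meets both $\Omega$ and $\partial\Omega\cap\mathcal B$.
\end{itemize}
A convex domain violates (G) only if it is a cylinder spanning $\mathcal B$ in direction $x_1$. In the plane, (G) holds for every convex domain that is not a rectangle.

\begin{theorem}\label{thm:sigma}
If $\Omega$ is convex, then $1+\sigma^2\lesssim1+\Theta$. If {\rm(G)} also holds, then $1+\sigma^2\asymp1+\Theta$.
\end{theorem}
\begin{proof}
From $g_k^{(\alpha)}=\Gamma(k-\alpha)/(\Gamma(-\alpha)\Gamma(k+1))$ we get $w_k^{(i)}\asymp c_ik^{-1-\alpha_i}$. The symbol of $\mE_i$ is $\psi_i(\theta)=4\sum_kw_k^{(i)}\sin^2(k\theta/2)$. Keeping the terms with $k\le\pi/|\theta|$ shows that $\psi_i(\theta)\gtrsim c_i|\theta|^{\alpha_i}$ on $[-\pi,\pi]$. For a function $v$ on a single grid line in direction $i$, it follows that
\begin{equation}\label{line}
\|v\|_\infty^2\lesssim c_i^{-1/\alpha_i}\big(\|v\|^2+\mE_i(v)\big),\qquad
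c_i\Delta_\ell^{(i)}(v)\lesssim\ell^{\alpha_i}\mE_i(v)\quad(\ell\ge1).
\end{equation}
The first estimate uses Fourier inversion, the Cauchy--Schwarz inequality and $\int_{-\pi}^\pi(1+\psi_i)^{-1}\lesssim c_i^{-1/\alpha_i}$. The second uses $\sin^2(\ell\theta/2)\le|\ell\theta|^{\alpha_i}$.

\emph{Upper bound.} Fix a grid line in direction $i$. Its points in $\Omega$ form an interval $\mathcal L\subset\IZ$, possibly empty. Put
\[
\ell=\lceil(c_i/\rho)^{1/\alpha_i}\rceil,\qquad\chi(x)=\min\{1,\operatorname{dist}(x,\IZ\setminus\mathcal L)/\ell\}.
\]
The function $\chi$ has total variation at most $2$ and Lipschitz constant at most $1/\ell$. Thus $\Delta_k(\chi)\le2k\min\{1,k/\ell\}$, and $\mE_i(\chi)\lesssim c_i\ell^{1-\alpha_i}$ because $1<\alpha_i<2$. Also, $\chi$ differs from the indicator of $\mathcal L$ at no more than $2(\ell-1)$ points. On this line we obtain
\begin{align*}
\mE_i(\chi v)+\rho\|\Pi v-\chi v\|^2
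&\le2\mE_i(v)+2\big(\mE_i(\chi)+\rho(\ell-1)\big)\|v\|_\infty^2\\
&\lesssim\big(1+\min\{\rho,c_i\}^{1-1/\alpha_i}\big)\big(\|v\|^2+\mE_i(v)\big).
\end{align*}
Here we used \eqref{line}, the bounds $c_i/\ell^{\alpha_i}\le\min\{\rho,c_i\}$ and $\ell-1\le(c_i/\rho)^{1/\alpha_i}$, and the fact that $\ell=1$ when $\rho\ge c_i$. The first factor in the last line is $\lesssim1+\Theta$, since $c_i\lesssim\Delta t/h^\alpha$ and $\alpha_i\le\alpha$.

Summing over the lines and using \eqref{Ebound} and \eqref{parallel} gives $\|\Pi v\|_{\varphi(K_i)}^2\lesssim(1+\Theta)\|v\|_K^2$. The matrices $K_i$ commute and $\varphi$ is subadditive, so $K_\rho\le I+\sum_i\varphi(K_i)$. Hence $\|\Pi v\|_{K_\rho}^2\lesssim(1+\Theta)\|v\|_K^2$ for all $v$. Given $u$, let $v$ be the minimizer in \eqref{parallel}. Since $K_\rho\le\rho I$,
\[
\|\Pi u\|_{K_\rho}^2\le2\|\Pi v\|_{K_\rho}^2+2\rho\|u-v\|^2\lesssim(1+\Theta)\|u\|_{K_\rho}^2 .
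\]
Lemma \ref{lem:projection} gives the upper bound.

\emph{Lower bound.} Put $\delta=\max\{h,\eta^{1/\alpha}\}$, so that $\Theta=(\Delta t^{1/\alpha}/\delta)^{\alpha-1}$. Since $1+\sigma^2\ge1$, we may assume that $\Delta t^{1/\alpha}/\delta$ exceeds a large constant.

Let $z=(z_1,z')\in\partial\Omega\cap\mathcal B$ lie on the line given by (G). After a reflection if necessary, there is a fixed cube $z+[-2r_0,2r_0]^d\subset\mathcal B$ in which $\Omega=\{x_1<b(x')\}$. The function $b$ is concave near $z'$, so we may choose the cube to make it Lipschitz. Put $r=r_0\Delta t^{1/\alpha}$. Let $u$ consist of the grid values of $\phi((x-z)/r)$, where $\phi$ is a fixed Lipschitz function that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Then
\[
\|u\|^2\lesssim(r/h)^d,\qquad\Delta_k^{(i)}(u)\lesssim(r/h)^d\min\{1,kh/r\}^2 .
\]
Therefore $\mE_i(u)\lesssim\Delta t\,r^{-\alpha_i}(r/h)^d\lesssim(r/h)^d$, and
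\begin{equation}\label{test}
\|u\|_{K_\rho}^2\le\|u\|_K^2\lesssim(r/h)^d .
\end{equation}

Now let $\ell=\lceil\delta/h\rceil$, so that $\ell h_1\le2\delta\le r/2$. There are $\gtrsim(r/h)^{d-1}$ grid lines in direction $1$ with $\|x'-z'\|_\infty\le r$ and $|b(x')-z_1|\le r/2$. Each contains $\ell$ pairs of points, $\ell$ steps apart, at which $\Pi u$ takes the values $1$ and $0$. Thus
\[
\Delta_\ell^{(1)}(\Pi u)\gtrsim(\delta/h)(r/h)^{d-1}.
\]
On the other hand, for any $v$, \eqref{line} and \eqref{Ebound} give
\[
\Delta_\ell^{(1)}(\Pi u)\le2\Delta_\ell^{(1)}(v)+8\|\Pi u-v\|^2
\lesssim\frac{\delta^\alpha}{\Delta t}\big(\|v\|_K^2+\rho\|\Pi u-v\|^2\big).
\]
Minimizing over $v$ and using \eqref{test}, we conclude that
\[
1+\sigma^2\ge\frac{\|\Pi u\|_{K_\rho}^2}{\|u\|_{K_\rho}^2}\gtrsim\frac{\Delta t}{\delta^\alpha}\cdot\frac\delta r\gtrsim\Theta .\qedhere
\]
\end{proof}

Theorems \ref{thm:spec} and \ref{thm:sigma} together give the following conclusion.

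\begin{corollary}\label{cor:radius}
Let $\Omega$ be convex. Then $r(\hat P^{-1}M)\lesssim1+\Theta^{1/2}$, which is bounded independently of $h$ and $\Delta t$ when $\eta$ is fixed. If {\rm(G)} holds, then $r(\hat P^{-1}M)\asymp\Theta^{1/2}$ along any sequence of discretizations with $\Theta/\log^2N\to\infty$. In particular, under {\rm(G)}, if $\Delta t\asymp h$ and $\eta\lesssim h^\alpha$, then
\[
r(\hat P^{-1}M)\asymp h^{-(\alpha-1)^2/(2\alpha)}\qquad\text{as }h\to0 .
\]
\end{corollary}

\begin{remark}
The growth is slow. The experiments in \cite{HS} have $\alpha=1.7$, for which the exponent is about $0.144$. A sixteenfold refinement then changes $h^{-0.144}$ by a factor of only about $1.5$. This is consistent with the good performance reported there.
\end{remark}

\section{Implementation at linear cost}\label{sec:impl}

We now construct a preconditioner that is uniform in all parameters. The recursion requires a larger class of matrices. Let $\mI\subset Q$ be any nonempty set, and let $V:\mI\to[0,\infty)$ be any function. For each direction, let $w_1^{(i)}\ge w_2^{(i)}\ge\dots\ge0$ have finite sum $s_i$, with $\max_is_i>0$. We call the symmetric matrix $M$ defined by
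\begin{equation}\label{class}
u^\tT Mu=\sum_{i=1}^d\mE_i(u)+\sum_{x\in\mI}V(x)u(x)^2,\qquad u\in\IR^{\mI},
\end{equation}
\emph{admissible}. It is positive definite, because $\Delta_1^{(i)}(u)>0$ for $u\ne0$. Its data are $\mI$, $V$, the sums $s_i$, and the weights $w_k^{(i)}$ with $k<n_i$.

The matrix in \eqref{system} is admissible, with $\mI=Q$ and $\operatorname{diag}(V)=I+D$. This remains true for any nonnegative diagonal $D$. Taking for $\mI$ the grid points in $\Omega$ gives the scheme that imposes \eqref{exterior} without penalization. The operation counts below refer to exact arithmetic, and their constants depend only on $d$.

\subsection{Matrix-vector multiplication}

To avoid the logarithmic cost of the FFT, we approximate $M$ in energy. We use the dyadic block partition of the fast multipole method \cite{GR}, with a constant on each block.

\begin{lemma}\label{lem:fast}
For admissible $M$ and $0<\varepsilon\le1$, there is a symmetric matrix $M_\varepsilon$ with $M\le M_\varepsilon\le(1+\varepsilon)M$ that can be set up and applied in $\mO(N/\varepsilon)$ operations.
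\end{lemma}
\begin{proof}
It suffices to approximate $T_n$ on one line $\{0,\dots,n-1\}$. We can then sum over all lines and directions, restrict to $\mI$, and add $\operatorname{diag}(V)$.

Let $q=1+\lceil16/\varepsilon\rceil$. For $x\ne y$, put $k_j=|\lfloor x/2^j\rfloor-\lfloor y/2^j\rfloor|$. If $k_0<q$, set $\delta_{xy}=|x-y|$. Otherwise take the largest $j$ with $k_j\ge q$, and set $\delta_{xy}=2^j(k_j-1)+1$. In both cases
\[
\delta_{xy}\le|x-y|\le\Big(1+\frac2{q-1}\Big)\delta_{xy}.
\]
Define a symmetric matrix $\tilde T_n\ge T_n$ by
\[
u^\tT\tilde T_nu=\mE(u)+\sum_{0\le x<y<n}(w_{\delta_{xy}}-w_{y-x})(u(x)-u(y))^2 .
\]
Write $w_{\delta_{xy}}-w_{y-x}$ as the sum of $w_r-w_{r+1}$ over $\delta_{xy}\le r<y-x$. By Lemma \ref{lem:elem}, the added term is at most
\[
\sum_{r\ge1}(w_r-w_{r+1})\sum_{r<k\le r+2r/(q-1)}\Delta_k(u)\le\frac{16}{q-1}\mE(u)\le\varepsilon\mE(u).
\]

The off-diagonal entries of $\tilde T_n$ are $-w_{\delta_{xy}}$. Outside the band $|x-y|<q$, they are constant on products of two dyadic intervals of equal length $2^j$. Each interval has at most $4q$ partners, since $k_{j+1}<q$ forces $k_j<2q$, and there are $\mO(n)$ intervals. To multiply by the off-diagonal part, compute the sums of $u$ over the intervals, exchange them between partners, and accumulate down the dyadic tree. Together with the band, this costs $\mO(qn)$. The diagonal is obtained from $\tilde T_n\mathbf 1=T_n\mathbf 1$, using one such product and the partial sums of the weights.
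\end{proof}

\subsection{Multilevel preconditioner}

We use the Chebyshev recursion of Axelsson and Vassilevski \cite{AV} with piecewise constant aggregation, as is done for sparse matrices in \cite{NN,BCKZ}. The new ingredient is Lemma \ref{lem:stable}, whose constants are independent of the nonlocal weights, the domain and the diagonal.

Fix $m=32$, $\nu=28$ and $\beta=200d$. On each level, relabel the directions so that $s_1=\max_is_i$. Partition $\IZ^d$ into the aggregates $\{mj,\dots,mj+m-1\}\times\{x'\}$, indexed by $(j,x')\in\IZ^d$. Let $\mI_c$ index the aggregates contained in $\mI$. It lies in a box with at most $N/m$ points. Let $J:\IR^{\mI_c}\to\IR^{\mI}$ copy each value to its aggregate, with zeros elsewhere, and put $M_c=J^\tT MJ$.

For $a_j=\Delta_j^{(1)}(v)$, counting pairs gives
\begin{equation}\label{prolong}
\Delta_{mj+t}^{(1)}(Jv)=(m-t)a_j+ta_{j+1},\qquad j\ge0,\quad0\le t\le m .
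\end{equation}
Hence $M_c$ is admissible whenever $\mI_c\ne\emptyset$. Its weights in direction $1$ are
\[
\sum_{|t|<m}(m-|t|)w_{mj+t}^{(1)}\quad(j\ge1),\qquad\text{with sum}\quad ms_1-\sum_{k=1}^{m-1}(m-k)w_k^{(1)}.
\]
Its other weights are $mw_k^{(i)}$, and its diagonal term is the sum of $V$ over each aggregate. These data are computed in $\mO(N)$ operations.

We define $B=B(M)$ recursively. Put
\[
\Lambda=4ds_1I+\operatorname{diag}(V),\qquad C=\Lambda^{-1}+JB(M_c)J^\tT,
\]
omitting the last term if $\mI_c=\emptyset$. Let $a=(16dm^2+7m\beta)^{-1}$ and $b=9/4$. With the Chebyshev polynomial $\mathcal T_\nu$, define a polynomial $p$ of degree $\nu-1$ by
\[
t\,p(t)=\frac{\vartheta-\mathcal T_\nu\big(\frac{b+a-2t}{b-a}\big)}{\vartheta+1},\qquad\vartheta=\mathcal T_\nu\Big(\frac{b+a}{b-a}\Big).
\]
Finally, with $M_{1/8}$ from Lemma \ref{lem:fast}, set
\begin{equation}\label{B}
B=p(CM_{1/8})\,C .
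\end{equation}

\subsection{Spectral analysis}

Averaging over aggregates is not stable uniformly in $V$. We use the minmod of the values instead. This nonlinear map enters only the proof, so $B$ remains linear.

\begin{lemma}\label{lem:stable}
For every $u\in\IR^{\mI}$ there is $v\in\IR^{\mI_c}$ such that
\[
\|u-Jv\|_\Lambda^2\le16dm^2\|u\|_M^2,\qquad\|Jv\|_M^2\le7m\|u\|_M^2 .
\]
If $\mI_c=\emptyset$, this holds with $Jv=0$.
\end{lemma}
\begin{proof}
For each aggregate $X$, let $v(X)$ be the point of $[\min_Xu,\max_Xu]$ nearest to zero. It vanishes unless $X\subset\mI$. For $x\in X$, the number $v(X)$ lies between $0$ and $u(x)$, so
\begin{equation}\label{pointwise}
|Jv|\le|u|,\qquad|u-Jv|\le|u|\qquad\text{pointwise}.
\end{equation}
Also, $|u(x)-v(X)|\le\max_Xu-\min_Xu$. The Cauchy--Schwarz inequality then gives $\|u-Jv\|^2\le m^2\Delta_1^{(1)}(u)$. Together with \eqref{layer} and \eqref{pointwise}, this proves the first estimate.

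The second estimate rests on the following property.
\begin{itemize}
\item[($*$)] Of any two aggregates $X$ and $Y$, one contains a point $x_0$ such that $|u(x_0)-u(y)|\ge|v(X)-v(Y)|$ for every $y$ in the other.
\end{itemize}
To see this, exchange the aggregates and change the sign of $u$ if necessary, so that $v(Y)\ge|v(X)|$. The case $v(Y)=0$ is trivial. Otherwise $u\ge v(Y)$ on $Y$, and a minimizer $x_0$ of $u$ on $X$ satisfies $u(x_0)\le v(X)$.

For $i\ne1$, applying ($*$) to $X$ and $X+ke_i$ gives $\Delta_k^{(i)}(Jv)\le m\Delta_k^{(i)}(u)$. The diagonal term is controlled by \eqref{pointwise}. In view of \eqref{layer}, it remains to prove, in direction $1$, that
\begin{equation}\label{goal}
F_r(Jv)\le7mF_r(u)\qquad(r\ge1).
\end{equation}

Let $1\le k\le m$, and let $X,Y$ be adjacent in direction $1$. Starting from $x_0$, at most $\lceil m/k\rceil$ steps of length $k$ inside $X\cup Y$ reach the other aggregate. Each pair of points lies in at most two such unions. By ($*$) and the Cauchy--Schwarz inequality, $a_1\le2\lceil m/k\rceil\Delta_k(u)$. Therefore
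\begin{equation}\label{short}
\Delta_k(Jv)=ka_1\le4m\Delta_k(u)\qquad(1\le k\le m),
\end{equation}
which proves \eqref{goal} for $r\le m$.

Now let $r=ml+t$ with $l\ge1$ and $0\le t<m$. Write $F=F_r(u)$ and $\Sigma=\sum_{1\le j<l}a_j$. For two aggregates whose indices differ by $j\ge1$ in direction $1$, the distances from $x_0$ to the points of the other one are, in increasing order, at most $mj,mj+1,\dots,mj+m-1$. Distinct pairs of aggregates use distinct pairs of points. Hence ($*$) gives
\begin{equation}\label{star}
m\Sigma+(t+1)a_l\le F .
\end{equation}
Summing \eqref{prolong}, and using $a_{l+1}\le2a_l+2a_1$ from \eqref{triangle}, we find
\begin{align*}
F_r(Jv)&=m^2\Sigma+m(t+1)a_l+\tfrac{m(m-1)}2a_l+\tfrac{t(t+1)}2(a_{l+1}-a_l)\\
&\le mF+\tfrac{m(m-1)}2a_l+\tfrac{t(t+1)}2(a_l+2a_1).
\end{align*}
By \eqref{star}, both $(t+1)a_l$ and $(t+1)a_1$ are at most $F$. The last term is thus at most $\frac32mF$. If $l=1$, the middle term equals $F_{m-1}(Jv)$, which is at most $4mF$ by \eqref{short}. If $l\ge2$, then $a_l\le2a_1+2a_{l-1}\le4\Sigma\le4F/m$, and the middle term is at most $2mF$. This proves \eqref{goal}.
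\end{proof}

The energy bound $7m$ is linear in $m$. This allows a Chebyshev degree smaller than the coarsening factor.

\begin{lemma}\label{lem:B}
The matrix $B$ in \eqref{B} is symmetric positive definite, and $M\le B^{-1}\le200d\,M$. It can be set up and applied in $\mO(N)$ operations.
\end{lemma}
\begin{proof}
We use induction on the number of levels. Suppose that $B_c=B(M_c)$ satisfies $M_c\le B_c^{-1}\le\beta M_c$. On the last level, all coarse terms below are absent.

By \eqref{layer}, $\Lambda\ge M$. Also $JB_cJ^\tT\le JM_c^{-1}J^\tT\le M^{-1}$. Hence $C\le2M^{-1}$. For a bound in the other direction, take $v$ from Lemma \ref{lem:stable} and put $g=C^{-1}u$. Then
\[
\|u\|_{C^{-1}}^2=g^\tT(u-Jv)+(J^\tT g)^\tT v\le\|g\|_C\big(\|u-Jv\|_\Lambda^2+\|v\|_{B_c^{-1}}^2\big)^{1/2}.
\]
Since $\|g\|_C=\|u\|_{C^{-1}}$, we get $C^{-1}\le(16dm^2+7m\beta)M$. Thus the spectrum of $CM_{1/8}$ lies in $[a,b]$.

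On this interval, $(\vartheta-1)/(\vartheta+1)\le tp(t)\le1$. The convexity of $\mathcal T_\nu$ on $[1,\infty)$ and $\mathcal T_\nu'(1)=\nu^2$ give $\vartheta\ge1+2\nu^2a/b$. The symmetric matrix $B$ is therefore positive definite, and
\[
M\le M_{1/8}\le B^{-1}\le\Big(1+\frac b{a\nu^2}\Big)M_{1/8}
\le\frac98\Big(1+\frac{137664}{784}\,d\Big)M\le200d\,M .
\]
This completes the induction.

By Horner's rule, one product with $B$ needs $\nu$ products with $B_c$ and $\mO(N)$ further operations. The total is $\mO\big(N\sum_{j\ge0}(\nu/m)^j\big)=\mO(N)$, since $\nu/m=7/8$. The setup visits each level once and also costs $\mO(N)$.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $M$ be admissible and $0<\varepsilon<1$. There is a deterministically constructed symmetric positive definite matrix $B_\varepsilon$ such that the spectrum of $B_\varepsilon M$ lies in $(1-\varepsilon,1]$. It can be set up and applied in $\mO(N\varepsilon^{-1}\log(2/\varepsilon))$ arithmetic operations, with a constant depending only on $d$.

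In particular, let $M=I-A+D$ with any nonnegative diagonal $D$, or let $M$ be any principal submatrix of such a matrix. Then $B_{1/2}$ costs $\mO(N)$ operations and the spectrum of $B_{1/2}M$ lies in $(1/2,1]$, uniformly in the domain, mesh sizes, time step, diffusivities, fractional orders and penalty parameter.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:fast} and \ref{lem:B}, the spectrum of $\frac12BM_{\varepsilon/2}$ lies in $[1/(2\beta),3/4]$. Put $k=\lceil2\beta\log(2/\varepsilon)\rceil$ and
\[
B_\varepsilon=\frac12\sum_{j=0}^{k-1}\Big(I-\frac12BM_{\varepsilon/2}\Big)^jB .
\]
This matrix is symmetric, and $B_\varepsilon M_{\varepsilon/2}=I-(I-\frac12BM_{\varepsilon/2})^k$ has its spectrum in $[1-\varepsilon/2,1]$. Hence $B_\varepsilon$ is positive definite and
\[
M\le B_\varepsilon^{-1}\le\frac{1+\varepsilon/2}{1-\varepsilon/2}\,M<\frac1{1-\varepsilon}\,M .
\]
One product with $B_\varepsilon$ takes $k$ products with $B$ and $k-1$ products with $M_{\varepsilon/2}$, which gives the operation count.
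\end{proof}

\section{Concluding remarks}\label{sec:con}

We have located the spectrum for the preconditioner that combines two inverse $\tau$ matrices. The real parts lie in $(1/4,5/2)$ on every domain. The imaginary parts are governed by a commutator, whose order we determined on convex domains satisfying (G). On those domains the spectrum is bounded for a fixed penalty parameter, but not uniformly in the penalty and the mesh. The multilevel preconditioner of Section \ref{sec:impl} has a uniform bound at linear cost, without any assumption on the domain.

We do not know whether $(1/4,5/2)$ can be narrowed to $(1/2,3/2)$, or whether the logarithm in Theorem \ref{thm:spec} is needed. Corollary \ref{cor:gmres} is an upper bound, and we have not proved a matching lower bound on the number of GMRES steps. The parameters in Section \ref{sec:impl} were chosen to keep the proof short. We have run no numerical experiments, and the choice of parameters for practical grid sizes remains to be studied.

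\end{document}
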